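# Sharp symmetry conditions for strong convergence without viscosity in split variational inclusion and fixed point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative methods for the split variational inclusion problem and a finite family of fixed point problems in Hilbert spaces usually contain a viscosity term that forces strong convergence. For odd data and constant parameters this term is unnecessary. We determine how far from odd the data may be.

Suppose that reflection in a solution changes a monotonicity gap $t$ into at most a multiple of $\omega(t)$, where $\omega$ is a concave modulus. We prove that the constant-parameter method without viscosity converges strongly for all such data if and only if $\int_0 dt/(\omega(t)\log(1/t))=\infty$. For the split inclusion of two subdifferentials, without fixed point constraints, the exact condition is $\int_0 dt/(t\log^2(\omega(t)/t))=\infty$.

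We also prove a converse to the classical oddness theorems. Consider a class of maximal monotone operators closed under translation and rescaling, the operation $B\mapsto A^*(I-J_1^B)A$, and countable direct sums. Strong convergence holds throughout the class if and only if its monotonicity gaps satisfy the triangle inequality up to a uniform constant. For iterative shrinkage built from arbitrary translated and rescaled copies of one nonvertical scalar maximal monotone graph, this is the Beurling–Ahlfors quasisymmetry condition.

**Keywords:** Split variational inclusion problem, Averaged mapping, Odd mapping, Strong convergence, Quasisymmetric function

**2020 MSC:** 47H05, 47H09, 47J25, 90C25

## 1 Introduction

Let $\mathbb H_1$ and $\mathbb H_2$ be real Hilbert spaces, let $B_i$ be maximal monotone on $\mathbb H_i$, and let $A:\mathbb H_1\to\mathbb H_2$ be bounded and linear. The split variational inclusion problem (SVIP), a case of the problem introduced by Moudafi [18] in 2011, asks for $x\in\mathbb H_1$ with

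$$0\in B_1x\quad\text{and}\quad 0\in B_2Ax. \tag{1.1}$$

We write $\Omega$ for its solution set and $J_\lambda^B=(I+\lambda B)^{-1}$ for the resolvent. In 2012, Byrne et al. [10] proved that, when $\Omega\ne\emptyset$, the iteration

$$x_{m+1}=Ux_m,\qquad U=J_\lambda^{B_1}\big(I-\delta A^*(I-J_\lambda^{B_2})A\big), \tag{1.2}$$

converges weakly to a solution. Throughout this paper $\lambda>0$, $\delta>0$ and $\delta\|A\|^2\le1$.

Iterations of this kind, and the corresponding flows, need not converge strongly. This is shown by the examples of Genel and Lindenstrauss [12], Baillon [1], Güler [14] and Hundal [15], and recently by those of Bauschke and Tung [4, 5]. Kazmi and Rizvi [17] obtained strong convergence by adding a viscosity term to (1.2).

In 2023, Husain, Khairoowala and Asad [16] considered in addition nonexpansive mappings $S_1,\dots,S_N$ on $\mathbb H_1$. To find a point of $\mathcal J=\Omega\cap\bigcap_i Fix(S_i)$, they proposed the scheme

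$$\begin{aligned}w_m&=\gamma_mx_m+(1-\gamma_m)S_N^m\cdots S_1^mUx_m,\\ x_{m+1}&=\sigma_mx_m+(1-\sigma_m)w_m+\alpha_m\big(g(x_m)-\mathbb Dw_m\big).\end{aligned}$$

Here $S_i^m$ is a relaxation of $S_i$, the mapping $g$ is Lipschitzian, $\mathbb D$ is strongly positive, and constant factors have been absorbed in $g$ and $\mathbb D$. With $\alpha_m=0$ and constant parameters, the scheme becomes

$$x_{m+1}=Tx_m,\qquad T=(1-\tau)I+\tau\tilde S_N\cdots\tilde S_1U,\qquad \tilde S_i=(1-\delta_i)I+\delta_iS_i. \tag{1.3}$$

We allow $0<\tau\le1$, $0<\delta_i<1$ and $N\ge0$, so that (1.3) contains (1.2).

Every mapping in the numerical example of [16] is odd. For admissible odd data, (1.3) already converges strongly in every Hilbert space, by a theorem of Baillon, Bruck and Reich [2]; see also [10]. Bruck [9] had proved the analogous result for gradient flows of even convex functions. In their ergodic theorem, Brézis and Browder [8] replaced oddness by the inequality

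$$\|Tx+Ty\|^2\le\|x+y\|^2+c\big(\|x\|^2-\|Tx\|^2+\|y\|^2-\|Ty\|^2\big). \tag{1.4}$$

Related sufficient conditions for semigroups are due to Gripenberg [13] and Okochi [19].

Motivated by these results, we ask how much symmetry is needed to dispense with viscosity, and whether some other structural property could replace it. We prove three results.

1. If the asymmetry of the data at a solution is bounded by a concave modulus $\omega$, an integral test decides whether (1.3) always converges strongly (Theorem 3.1). For $\omega(t)=t(\log\log(1/t))^s$, the threshold is $s=1$.

2. For (1.2) with two subdifferentials, a different test is exact (Theorem 3.2). For $\omega(t)=t\exp((\log(1/t))^s)$, the threshold is $s=1/2$.

3. For a class of operators closed under the three operations of Definition 2.4, strong convergence is *equivalent* to a uniform inequality of Brézis–Browder type (Theorem 3.4). This identifies the scalar nonlinearities whose translated and rescaled copies always give strongly convergent iterative shrinkage (Corollary 3.5).

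For a linear modulus, the sufficiency argument is essentially that of [2, 8], and so is the positive half of Theorem 3.4. To our knowledge, the two integral tests and the converse are new. Necessity always refers to convergence for all data in the stated class, since an individual problem may converge strongly for other reasons.

## 2 Preliminaries

We use the following facts from [3].

- Resolvents of maximal monotone operators are exactly the firmly nonexpansive mappings defined on the whole space.
- Compositions and relaxations of averaged mappings are averaged. If the factors have a common fixed point, the fixed points of the composition are their common fixed points.
- The iterates of an averaged mapping with a fixed point converge weakly to a fixed point.
- For a proper lower semicontinuous convex function $f$, the mapping $I-\operatorname{prox}_f$ is the gradient of the Moreau envelope $x\mapsto\min_y\{f(y)+\frac12\|x-y\|^2\}$.

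For a monotone mapping $G:\mathbb H\to\mathbb H$ and a nonexpansive mapping $T:\mathbb H\to\mathbb H$, put

$$\Gamma_G(x,y)=\langle Gx-Gy,x-y\rangle,\qquad E_T=\Gamma_{I-T},\qquad D_T(x,y)=\|x-y\|^2-\|Tx-Ty\|^2.$$

We call $\Gamma_G$ the monotonicity gap, and we omit the second argument when it is $0$. Expanding the squares gives

$$2E_T(x,y)=D_T(x,y)+\|(I-T)x-(I-T)y\|^2. \tag{2.1}$$

If $T$ is $a$-averaged, the last term is at most $\frac a{1-a}D_T(x,y)$, and therefore

$$D_T\le2E_T\le(1-a)^{-1}D_T. \tag{2.2}$$

**Definition 2.1.** A *modulus* is a continuous, increasing, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge2t$. We write $R(t)=\omega(t)/t$.

The function $R$ is nonincreasing. Hence

$$\omega(ct)\le c\,\omega(t)\quad(c\ge1),\qquad \omega(s)\le R(t)(s+t)\quad(s\ge0,\ t>0). \tag{2.3}$$

The functions $t(\log\log(1/t))^s$ with $s>0$, and $t\exp((\log(1/t))^s)$ with $0<s<1$, are concave near $0$. We extend them to moduli by a tangent line.

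**Definition 2.2.** A nonexpansive mapping $T$ is *$\omega$-odd at $p$* if for each $r>0$ there are $C>0$ and $\varepsilon\in(0,1]$ such that

$$E_T(p-\varepsilon h,p)\le C\,\omega\big(E_T(p+h,p)\big)\qquad(\|h\|\le r).$$

The point $p$ need not be fixed. By monotonicity, the inequality remains true when $\varepsilon$ is decreased. By (2.3), the property is unchanged when $E_T$ is multiplied by a positive constant. An odd mapping is $\omega$-odd at $0$ for every $\omega$.

**Definition 2.3.** For a monotone operator $B$, let $\kappa(B)$ be the least $K\ge2$ such that

$$\langle u-v,x-y\rangle\le K\big(\langle u-w,x-z\rangle+\langle v-w,y-z\rangle\big) \tag{2.4}$$

for all $(x,u),(y,v),(z,w)$ in the graph of $B$. If there is no such $K$, put $\kappa(B)=\infty$.

When $T0=0$, the parallelogram law turns (1.4) into $D_T(x,y)\le(c+2)(D_T(x)+D_T(y))$. Thus (2.4) is the Brézis–Browder inequality for the reflected resolvent $2J_1^B-I$, imposed at every base point.

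**Definition 2.4.** A *copy* of $B$ is an operator $x\mapsto w\,(B(x_0+cx)-u_0)$, where $u_0\in Bx_0$ and $w,c$ are real numbers with $wc>0$. A class $\mathcal M$ of maximal monotone operators on real Hilbert spaces is *stable* if it contains:

(i) every copy of each of its members;

(ii) $A^*(I-J_1^B)A$ for each $B\in\mathcal M$ and each bounded linear operator $A$ from a Hilbert space into the space of $B$;

(iii) the Hilbert direct sum of any sequence $B_i\in\mathcal M$ with $0\in B_i0$.

**Lemma 2.5.** *Let $G:\mathbb H\to\mathbb H$ be monotone, $\Gamma=\Gamma_G$ and $0<\varepsilon\le1$. For all $p,h,k$,*

$$\varepsilon^2\Gamma(p+h,p+k)\le2\big[\Gamma(p+h,p)+\Gamma(p-\varepsilon h,p)+\Gamma(p+k,p)+\Gamma(p-\varepsilon k,p)\big].$$

**Proof.** We may assume $p=0$ and $G0=0$. Then $\Gamma(x,y)=\Gamma(x)+\Gamma(y)-\langle Gx,y\rangle-\langle Gy,x\rangle$. The mixed terms cancel in the following sum:

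$$\begin{aligned}&\varepsilon^2\Gamma(h,k)+\varepsilon\Gamma(h,-\varepsilon k)+\varepsilon\Gamma(-\varepsilon h,k)+\Gamma(-\varepsilon h,-\varepsilon k)\\&\qquad=(1+\varepsilon)\big[\varepsilon\Gamma(h)+\Gamma(-\varepsilon h)+\varepsilon\Gamma(k)+\Gamma(-\varepsilon k)\big].\end{aligned}$$

All terms are nonnegative, and the inequality follows. □

**Lemma 2.6.** *(i) A monotone operator with affine graph has $\kappa=2$. If $B$ is maximal monotone, then $\kappa(B)=\sup_{\lambda>0}\kappa(I-J_\lambda^B)$. For each $K\ge2$, the class $\mathcal M_K$ of maximal monotone operators with $\kappa\le K$ is stable.*

*(ii) Let $G:\mathbb H\to\mathbb H$ be monotone. Suppose that every function $t\mapsto\langle G(p+th),h\rangle$ has $\kappa\le K$, as is the case when $\kappa(G)\le K$. Then*

$$\Gamma_G(p-h/K,p)\le K\,\Gamma_G(p+h,p)\quad\text{for all }p,h,\qquad\text{and}\qquad\kappa(G)\le3K^3.$$

**Proof.** (i) A nonnegative quadratic form $Q$ satisfies $Q(a-b)\le2Q(a)+2Q(b)$, which gives the first assertion.

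The graph of $I-J_\lambda^B$ consists of the pairs $(x+\lambda u,\lambda u)$ with $u\in Bx$. The gap between two such pairs is

$$\lambda\big(\langle u-v,x-y\rangle+\lambda\|u-v\|^2\big).$$

Hence $\kappa(I-J_\lambda^B)\le\kappa(B)$, and letting $\lambda\to0$ gives the formula for $\kappa(B)$.

Finally, passing to a copy multiplies gaps by a positive constant, $\Gamma_{A^*GA}(x,y)=\Gamma_G(Ax,Ay)$, and gaps add in direct sums.

(ii) Put $\varepsilon=1/K$, $a=\langle G(p+h)-Gp,h\rangle$ and $b=\langle Gp-G(p-\varepsilon h),h\rangle$. Inequality (2.4) at the points $1,-\varepsilon,0$ reads

$$(1+\varepsilon)(a+b)\le K(a+\varepsilon b)=Ka+b.$$

Thus $\varepsilon b\le Ka$, which is the first claim. Lemma 2.5 now gives $\kappa(G)\le2K^2(1+K)\le3K^3$. □

A nondecreasing function $\beta:\mathbb R\to\mathbb R$ satisfies the *Beurling–Ahlfors condition* [7] if, for some $M\ge1$,

$$M^{-1}\big(\beta(t)-\beta(t-h)\big)\le\beta(t+h)-\beta(t)\le M\big(\beta(t)-\beta(t-h)\big)\qquad(t\in\mathbb R,\ h>0). \tag{2.5}$$

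Constant functions are allowed.

**Lemma 2.7.** *Let $\beta$ be maximal monotone on $\mathbb R$, with more than one point in its domain.*

*(i) $\kappa(\beta)<\infty$ if and only if $\beta$ is a function on $\mathbb R$ satisfying (2.5). In that case $\kappa(\beta)\le2(1+M)$.*

*(ii) If $n\ge1$ and $\kappa(\beta)>n^2+1$, then some copy $\tilde\beta$ satisfies $|J_1^{\tilde\beta}t-t^+|\le2/n$ for $|t|\le n$.*

**Proof.** The graph is totally ordered. After a translation, any three of its points are $(-a,-b)$, $(0,0)$, $(a',b')$ with $a,b,a',b'\ge0$. Inequality (2.4) is automatic unless $(z,w)$ is the middle point, and then it reads

$$(a+a')(b+b')\le K(ab+a'b'). \tag{2.6}$$

(i) Sufficiency and the bound follow from Lemma 2.5 with $\varepsilon=1$.

Conversely, (2.6) implies that $b'\le2Kb$ whenever $a>0$ and $a'\le a/(2K)$. The same holds with left and right interchanged. A maximal monotone graph is unbounded near any finite endpoint of its domain, so the domain must be $\mathbb R$.

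Applying the estimate over $\lceil2K\rceil$ successive subintervals gives $b'\le(1+2K)^{\lceil2K\rceil}b$ whenever $a>0$ and $a'\le a$. Taking $a'=0$ and letting $a\downarrow0$ at the lower end of a jump excludes jumps. Taking $a'=a$ gives (2.5).

(ii) Choose a triple violating (2.6) with $K=n^2+1$, so that $a'b+ab'>n^2(ab+a'b')$. After a reflection in the origin we may assume $a'b\ge ab'$, and then $a'b>0$. Rescale the axes so that $a'=b=n$. The inequality then gives $a+b'<2/n$.

The resulting copy contains $(-a,-n)$, $(0,0)$ and $(n,b')$. Its resolvent $J$ therefore satisfies $-a\le Jt\le0$ on $[-n,0]$ and $0\le t-Jt\le b'$ on $[0,n]$. □

**Lemma 2.8** ([6, Lemma 2.3]). *Let $f$ be proper, lower semicontinuous and convex, and let $\varphi$ be convex with $1$-Lipschitzian gradient. Put $F=f+\varphi$ and $x'=\operatorname{prox}_f(x-\nabla\varphi(x))$. Then for every $y$,*

$$F(x')\le F(y)+\tfrac12\|x-y\|^2-\tfrac12\|x'-y\|^2.$$

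## 3 Main Results

We first prove the test for general data, then the test for subdifferentials, and finally the converse for stable classes. The letter $C$ denotes constants that may depend on the data and the starting point, but not on running indices.

**Theorem 3.1.** *For a modulus $\omega$, the following are equivalent.*

*(a) For all Hilbert spaces and all data in (1.3), the following holds. If there is $p\in\mathcal J$ such that $J_\lambda^{B_1},S_1,\dots,S_N$ are $\omega$-odd at $p$ and $J_\lambda^{B_2}$ is $\omega$-odd at $Ap$, then every sequence generated by (1.3) converges strongly to a point of $\mathcal J$.*

*(b)*
$$\int_0^{1/2}\frac{dt}{\omega(t)\log(1/t)}=\infty. \tag{3.1}$$

**Proof.** There are six steps. The first three establish a statement that does not require a common fixed point.

> **(P)** Let $T_1,\dots,T_r$ be averaged, let $T=(1-\tau)I+\tau T_r\cdots T_1$ with $0<\tau\le1$, and let $p\in Fix(T)$. Put $p_0=p$ and $p_i=T_ip_{i-1}$. If each $T_i$ is $\omega$-odd at $p_{i-1}$ and (3.1) holds, then every orbit $x_n=T^nx_0$ converges strongly.

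**Step 1.** We derive two estimates for $T$. Since $p_r=p_0$, we may replace $T_i$ by $h\mapsto T_i(p_{i-1}+h)-p_i$ and assume that all $p_i=0$. Fix a closed ball about $0$ containing $x_0$. It is invariant under every $T_i$, and on it one value of $\varepsilon$ serves for all $T_i$ in Definition 2.2. We claim that on this ball

$$D_T(x,y)\le C\big[\omega(D_T(x))+\omega(D_T(y))\big], \tag{3.2}$$

$$\|(I-T)(-\varepsilon y)\|^2\le C\,\omega\big(D_T(y)^{1/2}\big). \tag{3.3}$$

By Lemma 2.5, (2.2) and (2.3), each $T_i$ satisfies (3.2). Put $V=T_r\cdots T_1$, $x^0=x$ and $x^i=T_ix^{i-1}$, and define $y^i$ in the same way. Then

$$D_V(x,y)=\sum_{i=1}^rD_{T_i}(x^{i-1},y^{i-1}),$$

so $V$ satisfies (3.2). Since $E_T=\tau E_V$, the functions $D_T$ and $D_V$ are comparable by (2.2). This proves (3.2).

The same identity gives $\|y^i-y^{i-1}\|^2\le CD_T(y)$. Hence

$$\|y-T_iy\|\le2\|y-y^{i-1}\|+\|y^{i-1}-y^i\|\le CD_T(y)^{1/2},$$

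and so $E_{T_i}(y)\le CD_T(y)^{1/2}$. By (2.1) and $\omega$-oddness, $\|(I-T_i)(-\varepsilon y)\|^2\le C\omega(D_T(y)^{1/2})$. Since $\|z-Tz\|\le\sum_i\|z-T_iz\|$ for every $z$, we obtain (3.3).

**Step 2.** We select suitable indices. Put $d_n=D_T(x_n)=\|x_n\|^2-\|x_{n+1}\|^2$, so that $\sum d_n<\infty$. The sequence $\|x_{n+1}-x_n\|$ is nonincreasing and square summable. Therefore

$$\|x_{n+1}-x_n\|\le Cn^{-1/2},\qquad d_n\le Cn^{-1/2}. \tag{3.4}$$

Define

$$m_j=2^{27^j},\qquad K_j=R(1/m_{j+1}),\qquad \eta_j=\frac1{m_j}+\sum_{m_j\le k<m_{j+1}}d_k.$$

The part of the integral (3.1) over $[1/m_{j+2},1/m_{j+1}]$ is at most $(\log27)/K_j$. Thus $\sum1/K_j=\infty$, whereas $\sum\eta_j<\infty$. It follows that $K_j\eta_j\to0$ along a subsequence. We let $j$ run through this subsequence and write

$$m=m_j,\qquad n=m^{12},\qquad M=m^{25}.$$

**Step 3.** Let $\bar x$ be the weak limit of the orbit. We show that $\lim\|x_k\|^2\le\|\bar x\|^2$, which implies strong convergence.

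Monotonicity of $I-T$ at the points $x_k$ and $-\varepsilon x_n$ gives

$$\varepsilon\langle x_{k+1}-x_k,x_n\rangle\le E_T(x_k)+C\|(I-T)(-\varepsilon x_n)\|\le Cd_k+C\omega(m^{-3})^{1/2},$$

where we used (3.3) and (3.4). Fix $l$ and sum over $l\le k<m$. Since $m^2\omega(m^{-3})=R(m^{-3})/m\le K_j\eta_j$, we get

$$\langle x_m,x_n\rangle\le\langle x_l,x_n\rangle+C\sum_{k\ge l}d_k+C(K_j\eta_j)^{1/2}.$$

Letting first $j\to\infty$ and then $l\to\infty$ yields

$$\limsup_j\,\langle x_m,x_n\rangle\le\|\bar x\|^2. \tag{3.5}$$

Next, $2(\langle Tx,Ty\rangle-\langle x,y\rangle)=D_T(x,y)-D_T(x)-D_T(y)$. Apply (3.2) to the pairs $(x_{m+k},x_{n+k})$ for $0\le k<M$, and use (2.3) with $t=m^{-27}$. As $n+M\le m^{26}$,

$$\langle x_{m+M},x_{n+M}\rangle-\langle x_m,x_n\rangle\le C\sum_{m\le k<m^{26}}\omega(d_k)\le CK_j\eta_j\to0. \tag{3.6}$$

By (3.4), $\|x_{m+M}-x_{n+M}\|\le CnM^{-1/2}\to0$. Hence $\langle x_{m+M},x_{n+M}\rangle\to\lim\|x_k\|^2$. Together with (3.5) and (3.6), this proves (P).

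**Step 4.** We show that (b) implies (a). Take

$$T_1=I-\delta A^*(I-J_\lambda^{B_2})A,\qquad T_2=J_\lambda^{B_1},\qquad T_{2+i}=\tilde S_i.$$

The first two mappings are firmly nonexpansive, and all are averaged and fix $p$. Moreover,

$$E_{T_1}(x,y)=\delta E_{J_\lambda^{B_2}}(Ax,Ay),\qquad E_{\tilde S_i}=\delta_iE_{S_i}. \tag{3.7}$$

Thus all factors are $\omega$-odd at $p$, and (P) applies. The limit is a common fixed point of the factors. If $T_1x=x$, then $E_{T_1}(x,p)=0$, and (3.7) and (2.1) give $J_\lambda^{B_2}Ax=Ax$. So the limit lies in $\mathcal J$.

**Step 5.** We construct a family of $\omega$-odd resolvents. Put $a_k=2^{-(3/2)^k}$ for $k\ge0$. Given numbers $R_k\ge1$, let $\psi_k$ be the projection of $\mathbb R$ onto $[-a_k,a_k/R_k]$. For $\xi=(\xi_k)_{k\ge1}\in\ell^2$, with $\xi_0=0$, define

$$(G\xi)_k=a_k\xi_{k+1}-a_{k-1}\xi_{k-1}+a_{k-1}^2\xi_k+\psi_k(\xi_k),\qquad T=I-\tfrac1{10}G. \tag{3.8}$$

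The first two terms form a skew operator. Hence $\Gamma_G(\xi,\zeta)=P+Q$, where

$$P=\sum_k a_{k-1}^2(\xi_k-\zeta_k)^2,\qquad Q=\sum_k\big(\psi_k(\xi_k)-\psi_k(\zeta_k)\big)(\xi_k-\zeta_k).$$

Also $\|G\xi-G\zeta\|\le3\sqrt P+\sqrt Q\le\sqrt{10(P+Q)}$. So $T$ is firmly nonexpansive and $Fix(T)=\{0\}$. It is the mapping (1.3) for $B_1=T^{-1}-I$, $B_2=0$, $N=0$ and $\lambda=\tau=1$.

Suppose that $R_k\le CR(a_k)$. Let $0<\|\xi\|\le r$ and $t=\Gamma_G(\xi)$. We have $|\psi_k(-s)|\le\min\{R_k|\psi_k(s)|,a_k\}$. Use the first bound when $a_k\ge t$, in which case $R_k\le CR(t)$, and the second bound otherwise. Since $a_{k+1}\le a_k/\sqrt2$,

$$\Gamma_G(-\xi)\le CR(t)\,t+r\sum_{a_k<t}a_k\le C(1+r)\,\omega(t).$$

Thus $T$ is $\omega$-odd at $0$, with $\varepsilon=1$.

**Step 6.** We show that if $\sum1/R_k<\infty$, then some orbit of $T$ does not converge strongly. Let $(e_k)$ be the standard basis. For $k\ge3$ put

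$$z_k(s)=\cos s\,(e_k-a_{k-1}e_{k-1})+\sin s\,e_{k+1}.$$

For $0\le s\le\pi/2$ we have $\psi_{k-1}(-a_{k-1}\cos s)=-a_{k-1}\cos s$, and therefore

$$\begin{aligned}Gz_k(s)={}&-a_{k-2}a_{k-1}\cos s\;e_{k-2}-a_{k-2}^2a_{k-1}\cos s\;e_{k-1}\\&+\big(a_k\sin s+2a_{k-1}^2\cos s+\psi_k(\cos s)\big)e_k\\&+\big(-a_k\cos s+a_k^2\sin s+\psi_{k+1}(\sin s)\big)e_{k+1}-a_{k+1}\sin s\;e_{k+2}.\end{aligned}$$

Since $a_{k-2}a_{k-1}=a_k^{10/9}$ and $a_{k+1}=a_k^{3/2}$, it follows that $\|Gz_k(s)+a_kz_k'(s)\|\le a_k/R_k+Ca_k^{10/9}$. By Taylor's formula,

$$\|Tz_k(s)-z_k(s+a_k/10)\|\le a_k/R_k+Ca_k^{10/9}.$$

Apply this $n_k=\lfloor5\pi/a_k\rfloor$ times, starting at $s=0$. Since $T$ is nonexpansive, $\|z_k(0)-e_k\|=a_{k-1}$ and $z_k(\pi/2)=e_{k+1}$, we get

$$\|T^{n_k}e_k-e_{k+1}\|\le C\big(R_k^{-1}+a_k^{1/9}\big).$$

These errors are summable. For large $k_0$, the orbit of $e_{k_0}$ therefore passes within $1/4$ of every $e_k$ with $k\ge k_0$. It is not a Cauchy sequence.

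Finally, suppose that (3.1) fails, and choose $R_k=R(a_k)$. The integral over $[a_k,a_{k-1}]$ is at least $\log(3/2)/R_k$, so $\sum1/R_k<\infty$. Steps 5 and 6 show that (a) fails. □

The counterexample uses a rotation. Gradient structure rules this out and permits much greater asymmetry.

**Theorem 3.2.** *For a modulus $\omega$, the following are equivalent.*

*(a) For all data in (1.2) with $B_i=\partial f_i$, where $f_1,f_2$ are proper, lower semicontinuous and convex, the following holds. If there is $p\in\Omega$ such that $J_\lambda^{B_1}$ is $\omega$-odd at $p$ and $J_\lambda^{B_2}$ is $\omega$-odd at $Ap$, then every sequence generated by (1.2) converges strongly to a point of $\Omega$.*

*(b)*
$$\int_0^{1/2}\frac{dt}{t\,\log^2(\omega(t)/t)}=\infty. \tag{3.9}$$

**Proof.** Put $L_j=\log_2R(2^{-j})$ for $j\ge1$. This sequence is nondecreasing, $1\le L_j\le Cj$, and (3.9) is equivalent to $\sum L_j^{-2}=\infty$.

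Steps 1 and 2 prove that (b) implies (a). If $(L_j)$ is bounded, Theorem 3.1 applies, so we assume there that $L_j\to\infty$. Steps 3–5 prove the converse.

**Step 1.** We derive two estimates from convexity. Translate $p$ to $0$ and write $U=T_2T_1$ as in Step 4 above. Then $I-T_i=\nabla\varphi_i$, where $\varphi_i$ is convex, has $1$-Lipschitzian gradient, and satisfies

$$0=\varphi_i(0)\le\varphi_i(z)\le E_{T_i}(z).$$

Apply Lemma 2.8 to $F=\lambda(f_1-f_1(0))+\varphi_1\ge0$. The choice $y=0$ gives $\sum_{n\ge1}F(x_n)<\infty$. The choice $y=x_n$ gives $\|x_{n+1}-x_n\|^2\le2(F(x_n)-F(x_{n+1}))$. Summing by parts,

$$\sum_{n\ge1}n\|x_{n+1}-x_n\|^2<\infty. \tag{3.10}$$

On a ball about $0$ containing the orbit, the gradient inequality and $\omega$-oddness give

$$-\varepsilon\langle\nabla\varphi_i(z),h\rangle\le E_{T_i}(z)+\varphi_i(-\varepsilon h)\le E_{T_i}(z)+C\omega(E_{T_i}(h)).$$

Put $y_k=T_1x_k$ and $d_k=D_U(x_k)=D_{T_1}(x_k)+D_{T_2}(y_k)$. Use the last inequality for $i=1$ at $(z,h)=(x_k,x_n)$, and for $i=2$ at $(y_k,y_n)$. Also $|\langle\nabla\varphi_2(y_k),x_n-y_n\rangle|\le C\sqrt{d_kd_n}$. Since $x_{k+1}-x_k=-\nabla\varphi_1(x_k)-\nabla\varphi_2(y_k)$, we obtain

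$$\langle x_{k+1}-x_k,x_n\rangle\le C\big(d_k+\omega(d_n)\big). \tag{3.11}$$

**Step 2.** We prove strong convergence. For integers $s\ge0$, let $I_s=\{j:2^s\le L_j<2^{s+1}\}$. These are finite intervals of integers, and $\sum_s4^{-s}|I_s|=\infty$.

In each $I_s$ choose $\lfloor2^{-s-2}|I_s|\rfloor$ disjoint intervals $W$ with $|W|=2^{s+2}$. Then $\sum_W1/|W|=\infty$. For $W=\{i,\dots,j\}$ put

$$b_W=\sum_{2^i\le k<2^{j+1}}k\|x_{k+1}-x_k\|^2.$$

By (3.10), $\sum_Wb_W<\infty$. Hence $|W|b_W\to0$ along a sequence of intervals tending to infinity.

For such an interval put $m=2^i$, and choose $n\in[2^j,2^{j+1})$ with $d_n\le2^{-j}$. This is possible for large $j$ because $\sum d_k<\infty$. By the Cauchy–Schwarz inequality and the bound $|W|>2L_j$,

$$\|x_n-x_m\|^2\le|W|b_W\to0,\qquad m\,\omega(d_n)\le2^{i+L_j-j}\le2^{1-L_j}\to0.$$

For fixed $l$, summing (3.11) over $l\le k<m$ gives

$$\|x_n\|^2\le\langle x_n-x_m,x_n\rangle+\langle x_l,x_n\rangle+C\sum_{k\ge l}d_k+Cm\,\omega(d_n).$$

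Let the intervals tend to infinity, and then let $l\to\infty$. We find $\lim\|x_k\|^2\le\|\bar x\|^2$, where $\bar x\in\Omega$ is the weak limit. So the convergence is strong.

**Step 3.** Suppose now that $\sum L_j^{-2}<\infty$. We construct a polygonal path. Define $\theta_j=\max_{1\le i\le j}2^{i-j}\cdot8/L_i$. Then

$$\theta_j\ge8/L_j,\qquad \tfrac12\theta_j\le\theta_{j+1}\le\theta_j,\qquad\sum\theta_j=\infty,\qquad\sum\theta_j^2<\infty.$$

As in the Gaussian examples of [4, 5], we use a curve of unit vectors whose inner products depend only on the difference of the parameters. We need these inner products to vanish for large differences.

In $L^2(\mathbb R)$, let $u(s)$ be the translate by $s$ of the function equal to $\sqrt{2/\pi}\cos t$ for $|t|\le\pi/2$ and to $0$ elsewhere. Then $\langle u(t),u(t+s)\rangle=c(s)$, where

$$c(s)=\frac{(\pi-s)\cos s+\sin s}\pi\quad(0\le s\le\pi),\qquad c(s)=0\quad(s\ge\pi).$$

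We have $c(s)=1-s^2/2+O(s^3)$. With $v=\pi-s$, we also have $-c'(s)/c(s)=(1/v-\cot v)^{-1}$, which increases with $s$. So $c$ is log-concave on $[0,\pi)$.

For large $j$ put

$$q_j=\frac{c(3\theta_j/2)}{c(\theta_j/2)}=1-\theta_j^2+O(\theta_j^3),\qquad\rho_j=\prod_{i>j}q_i^{-1},\qquad s_j=\theta_1+\dots+\theta_j,$$

and let $v_j=\rho_ju(s_j)$ and $\Delta_j=v_{j-1}-v_j$. Then $\rho_j\downarrow1$ and $v_j\rightharpoonup0$. For $j\ge i$,

$$\langle\Delta_i,v_j\rangle=\rho_{i-1}\rho_j\big[c(s_j-s_i+\theta_i)-q_ic(s_j-s_i)\big].$$

If $j>i$, then $s_j-s_i\ge\theta_i/2$, and log-concavity gives

$$\langle\Delta_i,v_j\rangle\le0. \tag{3.12}$$

Moreover, $\langle\Delta_j,v_j\rangle\sim\theta_j^2/2$ and $\|\Delta_j\|^2\sim\theta_j^2$. Choose $j_0$ so that for $j\ge j_0$ we have $\theta_j\le1/4$, $\rho_j\le2$ and

$$\langle\Delta_j,v_j\rangle\ge0.4\,\theta_j^2,\qquad0.9\,\theta_j^2\le\|\Delta_j\|^2\le1.2\,\theta_j^2,\qquad\theta_j^2\,4^{(4-\pi)/\theta_j}\ge4^4. \tag{3.13}$$

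**Step 4.** We construct a convex function whose proximal orbit follows this path. Put

$$g_j=4^{-j}\Delta_j,\qquad F_j=\sum_{i>j}4^{-i}\|\Delta_i\|^2,\qquad\ell_j(x)=F_j+\langle g_j,x-v_j\rangle.$$

By (3.13), $\|g_j\|$ decreases and

$$4^{-j-3}\theta_j^2\le F_j\le0.4\cdot4^{-j}\theta_j^2\le\langle g_j,v_j\rangle. \tag{3.14}$$

In particular $\ell_j(x)\le\langle g_j,x\rangle$. Define

$$\nu(x)=\sup_{i>j_0}|\langle g_i,x\rangle|,\qquad f(x)=\max\Big\{\sup_{i>j_0}\ell_i(x),\ \omega^{-1}(\nu(x))\Big\}.$$

The function $\nu$ is a continuous seminorm, and $\omega^{-1}$ is increasing and convex. Hence $f$ is continuous and convex, and

$$0\le f\le\nu\le\omega\circ f. \tag{3.15}$$

We claim that $f=\ell_j$ on the segment $[v_{j-1},v_j]$ for each $j>j_0$. Let $i>j_0$ and $k\ge j_0$. If $k>i$, then $\ell_i(v_k)\le0\le F_k$ by (3.12). If $k\le i$, then

$$\ell_i(v_k)=F_i+\sum_{k<l\le i}\langle g_i,\Delta_l\rangle\le F_i+\sum_{k<l\le i}\|g_l\|\|\Delta_l\|=F_k,$$

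with equality for $k=i-1$ and $k=i$. Therefore $\ell_i\le\ell_j$ on $[v_{j-1},v_j]$.

Let $x$ lie on this segment. If $i\le j-1-\pi/\theta_j$, then $s_{j-1}-s_i\ge\pi$ and $\langle g_i,x\rangle=0$. For the other indices we use $|\langle g_i,x\rangle|\le4^{-i}$. By (3.13), (3.14) and $F_j\le2^{-j}$,

$$\nu(x)\le4^{-j+1+\pi/\theta_j}\le4^{-j-3}\theta_j^2\,4^{4/\theta_j}\le F_j2^{L_j}\le\omega(F_j)\le\omega(\ell_j(x)).$$

This proves the claim.

Since $f\ge\ell_j$ everywhere, $g_j\in\partial f(x)$ for every $x\in[v_{j-1},v_j]$. Thus $J=\operatorname{prox}_f$ satisfies $J(x+g_j)=x$ for such $x$, and so $J^{4^j}v_{j-1}=v_j$. The orbit of $v_{j_0}$ contains the weakly null sequence $(v_j)$, whose norms are at least $1$. It does not converge strongly.

**Step 5.** We show that $J$ is $\omega$-odd at $0$. Since $x-Jx\in\partial f(Jx)$ and $f(0)=0=\min f$,

$$E_J(x)\ge f(Jx)+\|x-Jx\|^2. \tag{3.16}$$

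Let $\varphi\ge0$ be the Moreau envelope of $f$. Convexity gives $E_J(z)=\langle\nabla\varphi(z),z\rangle\le\varphi(2z)$. By (3.15) and (3.16),

$$E_J(-x)\le f(-2Jx)+2\|x-Jx\|^2\le2\omega(f(Jx))+2\|x-Jx\|^2\le3\omega(E_J(x)).$$

Hence (a) fails for $f_1=f$, $f_2=0$ and $\lambda=1$. □

This gives an exact version, for the proximal point algorithm, of Bruck's evenness condition.

**Corollary 3.3.** *Let $\omega$ be a modulus. Consider all lower semicontinuous convex functions $f:\mathbb H\to[0,\infty]$ on real Hilbert spaces such that $f(0)=0$ and $f(-x)\le\omega(f(x))$ for $x\in\operatorname{dom}f$. The iterates of $\operatorname{prox}_f$ converge strongly for every such $f$ and every starting point if and only if (3.9) holds.*

**Proof.** For such a function, the argument of Step 5 gives

$$E_J(-x/2)\le f(-Jx)+\tfrac12\|x-Jx\|^2\le2\omega(E_J(x)).$$

So Theorem 3.2 applies. Conversely, the function constructed in Step 4 satisfies $f(-x)\le\nu(x)\le\omega(f(x))$. □

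We now show that, within a stable class, strong convergence forces approximate oddness.

**Theorem 3.4.** *For a nonempty stable class $\mathcal M$, the following are equivalent.*

*(a) Every sequence generated by (1.2) converges strongly whenever $B_1,B_2\in\mathcal M$ and $\Omega\ne\emptyset$.*

*(b) $\sup_{B\in\mathcal M}\kappa(B)<\infty$.*

*(c) Every sequence generated by (1.3) converges strongly whenever $Fix(T)\ne\emptyset$ and each of $B_1,B_2,I-S_1,\dots,I-S_N$ belongs to $\mathcal M$ or has an affine graph.*

**Proof.** Clearly (c) implies (a). Under (b), Lemma 2.6 shows that the resolvents and the mappings $S_i$ in (c) are $\omega$-odd at every point, with $\omega(t)=2t$. Then (c) follows from (3.7) and (P).

It remains to construct a counterexample to (a) when (b) fails. We do this in four steps.

**Step 1.** We reduce to operators on $\mathbb R$. Let $B\in\mathcal M$, $G=I-J_\lambda^B$ and $p=x_0+\lambda u_0$ with $u_0\in Bx_0$. The copy $B'=\lambda(B(x_0+\cdot)-u_0)$ satisfies $(I-J_1^{B'})k=G(p+k)-Gp$. Applying Definition 2.4(ii) to the operator $t\mapsto th$, we see that the function

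$$t\mapsto\langle G(p+th)-Gp,h\rangle$$

belongs to $\mathcal M$.

If all these functions had $\kappa\le K$, Lemma 2.6 would give $\kappa(B)\le3K^3$ throughout $\mathcal M$. So their constants are unbounded. By Lemma 2.7(ii), there are $\beta_n\in\mathcal M$ on $\mathbb R$ with

$$J_1^{\beta_n}0=0,\qquad J_1^{\beta_n}t\to t^+\quad(t\in\mathbb R). \tag{3.17}$$

**Step 2.** We construct the operator $A$, using a path of quarter circles as in [15]. In $\ell^2$, divide the quarter circle from $e_k$ to $e_{k+1}$ into $2^k$ equal arcs, for each $k\ge1$. List the division points in order as $u_0=e_1,u_1,u_2,\dots$.

Put $v_0=u_0$ and $v_j=\langle v_{j-1},u_j\rangle u_j$. The angles between consecutive $u_j$ are at most $\pi/4$ and are square summable. Hence $\|v_j\|\downarrow\rho>0$.

For $j\ge1$ write $u_j=\cos s\,e_k+\sin s\,e_{k+1}$ with $0<s\le\pi/2$, and put $c_j=-\sin s\,e_k+\cos s\,e_{k+1}$. Then

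$$v_{j-1}=v_j-t_jc_j\ \text{ with }0<t_j\le1,\qquad\langle c_j,v_j\rangle=0,\qquad\langle c_j,v_i\rangle\ge0\quad(i\ge j). \tag{3.18}$$

Put $\eta_1=1/2$. Choose successively positive integers $N_j$ and numbers $0<\eta_{j+1}\le\eta_j/2$ such that

$$(1-\eta_j)^{N_j}\le2^{-j-3}\rho,\qquad2N_j\eta_{j+1}\le2^{-j-3}\rho. \tag{3.19}$$

The vectors $u_j,c_j$ form an orthonormal basis of a coordinate plane, and $\sum\eta_j\le1$. Therefore

$$\sum_j\eta_j\big(\langle u_j,y\rangle^2+\langle c_j,y\rangle^2\big)=\sum_kr_k\langle e_k,y\rangle^2$$

for some $r_k\in[0,1]$. List all the vectors $\sqrt{\eta_j}\,u_j$, $\sqrt{\eta_j}\,c_j$ and $\sqrt{1-r_k}\,e_k$ as $b_1,b_2,\dots$. Then $Ay=(\langle b_i,y\rangle)_{i\ge1}$ defines an isometry of $\ell^2$ into $\ell^2$.

**Step 3.** We find an approximate orbit of the mapping

$$U_0y=A^*(Ay)^+=y+\sum_i\langle b_i,y\rangle^-\,b_i,$$

where $t^-=\max\{-t,0\}$. Let $y=v_j-tc_j$ with $0\le t\le t_j$. This point has nonnegative coordinates and norm at most $1$. By (3.18),

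$$U_0y=v_j-(1-\eta_j)tc_j+\sum_{i>j}\eta_i\langle c_i,y\rangle^-c_i,$$

and the last sum has norm at most $2\eta_{j+1}$.

Form a sequence $(y_n)_{n\ge0}$ by listing, for $j=1,2,\dots$, the points $v_j-(1-\eta_j)^lt_jc_j$ with $0\le l<N_j$. By (3.19),

$$\sum_n\|U_0y_n-y_{n+1}\|\le\rho/4. \tag{3.20}$$

Each $b_i$ has finite support, and the supports of the $y_n$ move to infinity. So for each $i$, only finitely many of the numbers $\langle b_i,y_n\rangle$ are nonzero.

**Step 4.** We replace $t^+$ by resolvents from the class. By (3.17) and the last observation, for each $i$ we can choose $\tilde\beta_i$ among the $\beta_n$ so that

$$\sum_n\big|J_1^{\tilde\beta_i}\langle b_i,y_n\rangle-\langle b_i,y_n\rangle^+\big|\le2^{-i}\rho/4.$$

Let $B=\bigoplus_i\tilde\beta_i\in\mathcal M$. The zero operator on $\ell^2$ also belongs to $\mathcal M$, by Definition 2.4(ii) applied to a zero linear map. Take $B_1=0$, $B_2=B$ and $\lambda=\delta=1$. Then $0\in\Omega$ and $U=A^*J_1^BA$.

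We have $\sum_n\|Uy_n-U_0y_n\|\le\rho/4$. Since $U$ is nonexpansive, (3.20) gives $\|U^ny_0-y_n\|\le\rho/2$ for all $n$. The sequence $(y_n)$ contains infinitely many mutually orthogonal vectors of norm at least $\rho$. The corresponding iterates $U^ny_0$ are at mutual distance at least $(\sqrt2-1)\rho$. Hence (a) fails. □

**Corollary 3.5.** *Let $\beta$ be maximal monotone on $\mathbb R$, with more than one point in its domain. The following are equivalent.*

*(a) For every direct sum $B$ on $\ell^2$ of copies of $\beta$, every linear $A:\ell^2\to\mathbb H_2$ with $\|A\|\le1$, and every $b\in\mathbb H_2$ for which $0\in Bx+A^*(Ax-b)$ is solvable, all sequences*

$$x_{m+1}=J_1^B\big(x_m-A^*(Ax_m-b)\big) \tag{3.21}$$

*converge strongly.*

*(b) $\beta$ is a function on $\mathbb R$ satisfying the Beurling–Ahlfors condition (2.5).*

**Proof.** By Lemma 2.7(i), statement (b) means that $\kappa(\beta)<\infty$. Iteration (3.21) is (1.2) for the operator $B_2$ with affine graph $\{b\}\times\mathbb H_2$. So (b) implies (a), by Theorem 3.4(c) for the class $\mathcal M_{\kappa(\beta)}$.

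If $\kappa(\beta)=\infty$, Lemma 2.7(ii) provides copies satisfying (3.17). Let $A$, $B$, $U$ and $y_0$ be as in Steps 2–4 above. Use (3.21) with the orthogonal projection $I-AA^*$ in place of $A$, with $b=0$ and $x_0=Ay_0$. Then $x_{m+1}=J_1^BAA^*x_m$, so $A^*x_m=U^my_0$. Hence $(x_m)$ does not converge strongly. □

## 4 Examples

We close with four illustrations of the theorems.

**Example 4.1 (an explicit threshold).** Let $T$ be the resolvent (3.8) with $R_k=k^s$, where $s\ge0$. Since $\log\log(1/a_k)\sim k\log(3/2)$, for $s\le1$ this mapping is $\omega$-odd at $0$ with $\omega(t)=t\log\log(1/t)$. By Theorem 3.1, all its orbits converge strongly to $0$. For $s>1$, Step 6 of that proof gives an orbit that converges only weakly.

**Example 4.2 (power penalties).** Let $1<q<\infty$ and $\beta(t)=|t|^{q-1}\operatorname{sign}t$. The ratio

$$\frac{\beta(t+1)-\beta(t)}{\beta(t)-\beta(t-1)}$$

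is positive and continuous, and tends to $1$ as $|t|\to\infty$. By homogeneity, (2.5) holds. Thus, for $\|A\|\le1$ and arbitrary weights $w_i>0$, iteration (3.21) for

$$\min_{x\in\ell^2}\ \tfrac12\|Ax-b\|^2+\sum_iw_i|x_i|^q$$

converges strongly whenever a minimizer exists. The theorem of Daubechies, Defrise and De Mol [11] covers $1\le q\le2$ with $\inf w_i>0$.

**Example 4.3 (convex polynomials).** Let $f$ be a continuous convex polynomial of degree $d$ on a Hilbert space. The derivative of $t\mapsto\langle\nabla f(p+th),h\rangle$ is a nonnegative polynomial of degree at most $d$. On polynomials of this degree, the norms of $L^1(0,1)$ and $L^1(-1,0)$ are equivalent. So (2.5) holds along every line, with $M$ depending only on $d$.

Lemmas 2.7(i) and 2.6(ii) give $\kappa(\nabla f)<\infty$. Consequently, (1.2) for the gradients of two such polynomials converges strongly whenever $U$ has a fixed point. No evenness or compactness is required.

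**Example 4.4 (other penalties).** The derivatives of $\cosh t$ and $\sqrt{1+t^2}$ violate (2.5), as one sees by taking $t=h\to\infty$. Both penalties are even, analytic and strictly convex. Nevertheless, by Corollary 3.5, suitable copies of either derivative make (3.21) converge only weakly. This conclusion uses the translations and rescalings in Definition 2.4. We do not classify the problem in which the same untransformed nonlinearity acts in every coordinate.
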